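\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\D{\mathbb{D}}
\def\X{\mathcal{X}}
\def\M{\mathcal{M}}
\def\Z{\mathcal{Z}}
\def\d{{\rm d}}

\title{The best Gaussian approximation over all changes of variable in a Bayesian problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Under the uniform prior, the posterior law of a success probability is asymptotically Gaussian. We ask how far this approximation can be improved by re-expressing the parameter, before the data are seen, as a vector in $\R^k$. The change of variable may be discontinuous or randomized and may depend on the number $n$ of trials, but the parameter must be recoverable from it.

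Let the number of successes range over a window of fixed relative width around $L\le n/2+1$. We prove that the least average error in total variation is $q^k/L$, up to factors polynomial in $k$, provided $L$ exceeds a fixed power of $2k$. Here $q\in(0,1)$ is an explicit elliptic nome. For each fixed $k$, the least average entropy deficit has exact order $L^{-2}$, which Anscombe's transformation already attains. With countably many coordinates the posterior can be made exactly Gaussian for every outcome.
\end{abstract}

\tableofcontents

\section{Introduction}
Let $p$ be a random variable (RV) with the uniform law on $(0,1)$. Given $p$, let $S_n$ count the successes in $n$ independent trials with success probability $p$. Then $S_n$ is uniform on $\{0,\dots,n\}$, and given $S_n=x$ the probability density function (PDF) of $p$ is
\begin{equation}
(n+1)\binom nx p^x(1-p)^{n-x}. \label{pdf}
\end{equation}
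Write $\D$ for the Kullback--Leibler divergence and $\|\cdot\|$ for the total variation ($L^1$) norm. All Gaussian laws below are non-degenerate. The \emph{entropy deficit} of a law $P$ on $\R^k$ is
$$\Delta(P)=\inf_{G\ {\rm Gaussian}}\D(P\|G).$$
If $P$ has covariance matrix $\Sigma$ and differential entropy $h(P)$, then $\Delta(P)=\frac12\log\det(2\pi e\Sigma)-h(P)$.

Kelbert and Mozgunov \cite[Theorems 1 and 2]{KM} showed that (\ref{pdf}) becomes Gaussian in entropy. Their expansions give $\Delta=O(1/n)$ for $x\sim\alpha n$ and $\Delta=O(n^{-\beta})$ for $x\sim n^\beta$, where $0<\alpha,\beta<1$. These rates depend on the coordinate $p$. We determine what can be achieved in any coordinates.

Call a RV $W\in\R^k$ a \emph{$k$-dimensional lift} if
\begin{enumerate}
\item $W$ is conditionally independent of the trials given $p$;
\item $p$ is almost surely a Borel function of $W$.
\end{enumerate}
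Every injective Borel function of $p$ is a lift. So is every injective Borel function of $p$ and auxiliary random variables independent of the experiment. Denote by $P_x$ the law of $W$ given $S_n=x$.

A single posterior is made Gaussian by its quantile transformation, so one lift has to serve a range of outcomes. Fix $a\in(0,1)$. For real $L$ with $0<L\le(n+2)/2$ put
\begin{equation}
\X=\{x\in\mathbb Z:\ |x+1-L|\le aL\},\qquad b=\frac{L}{n+2-L}\in(0,1].
\end{equation}
Up to exchanging successes and failures, $L\sim\alpha n$ and $L\sim n^\beta$ are the two Gaussian regimes of \cite{KM}. A lift may depend on $n$, $L$ and $a$. The least average error is
\begin{equation}
\delta_k=\inf\ \frac1{|\X|}\sum_{x\in\X}\|P_x-G_x\|,
\end{equation}
where the infimum is over all $k$-dimensional lifts and all Gaussian laws $G_x$, with unrestricted means and covariances. Define
\begin{equation}
\Omega=\frac{(1+a)(1+ab)}{(1-a)(1-ab)},\qquad \kappa=\frac{\sqrt\Omega-1}{\sqrt\Omega+1},\qquad
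q=\exp\Big(-\pi\frac{\mathbf K(\sqrt{1-\kappa^2})}{\mathbf K(\kappa)}\Big), \label{nome}
\end{equation}
where $\mathbf K(\kappa)$ is the complete elliptic integral of the first kind with modulus $\kappa$. The number $\Omega$ is the odds ratio between the ends of the window. For fixed $a$, the nome $q$ stays in a compact subset of $(0,1)$.

\textit{The first part} (Section 2) treats the two extreme dimensions. One coordinate suffices for $\Delta=O(L^{-2})$, and countably many make the posterior exactly Gaussian. Both facts follow quickly from classical ideas: the transformation of Anscombe \cite{An}, and the representation of the logit of a Beta RV by a series of exponential RVs \cite{BKS}.

\textit{The second part} (Section 3) contains the main result, the lower bound
$$\delta_k\ge(2k)^{-C}q^k/L\qquad\text{for }L\ge(2k)^C,\quad C=C(a).$$
Thus no fixed number of coordinates improves on the order attained by one. As in the information inequalities of \cite{KM}, we regard the posteriors as a parametric family indexed by the observed frequency. We show that if this family is nearly Gaussian, then its cumulant function is close to that of a quadratic form in $k$ Gaussian variables. An argument from rational approximation limits how close it can be.

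\textit{The third part} (Section 4) constructs lifts with error at most $(2k)^Cq^k/L$ in the same range of $L$. For example, $b=1$ and $a=1/\sqrt2$ correspond to frequencies between about $0.15$ and $0.85$. In this case $\delta_k$ is $e^{-\pi k}/n$ up to factors polynomial in $k$.

Smooth or monotone normalizing transformations are studied in \cite{An,Ef,KS}. Hobbhahn and Hennig \cite{HH} formulate the problem of minimizing the divergence from a Gaussian over transformations and propose tractable substitutes for the minimizer. Explicit bounds on the normal approximation of posteriors are given in \cite{FGRS}, and lower bounds for the Laplace approximation in \cite{BTS,Ka}; these concern a given parametrization. The work closest to our lower bound is that of Shekhovtsov, Schlesinger and Flach \cite{SSF} on variational autoencoders. Their Theorem 1, deduced from \cite{AS}, shows that exactly Gaussian posteriors force the natural parameter to be quadratic in the latent variable. Their stability theorem is for finite spaces with probabilities bounded below. Steps 1 and 2 in Section 3 give a quantitative Gaussian form of this principle. We know of no earlier bound on the rate that covers all lifts, nor of any result on its dependence on $k$. The exponent $q$ is the classical one for rational approximation of Markov functions \cite{Go}.

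Throughout, $c$ and $C$ are positive constants depending only on $a$, and $C_k$ is a quantity of the form $(2k)^C$. They may change from line to line. Constants in $O(\cdot)$ and $\asymp$ also depend only on $a$ unless stated otherwise.

\section{Lifts of dimension one and of infinite dimension}
\begin{theorem}\label{t1}
\textbf{(a)} Let $W=\int_{1/2}^p(u(1-u))^{-2/3}\d u$. If $L\ge C$, then for every $x\in\X$ there is a Gaussian law $G_x$ with
$$\D(P_x\|G_x)\le CL^{-2},\qquad \|P_x-G_x\|\le CL^{-1}.$$
\textbf{(b)} For every $n$ there is a lift with values in $\R^{\mathbb N}$ whose coordinates, given $S_n=x$, are independent and Gaussian for each $x=0,\dots,n$.
\end{theorem}

\begin{proof}
\textbf{(a)} Put $n'=n+4/3$, $\alpha=(x+2/3)/n'$ and $V(p)=p(1-p)$, so that $n'V(\alpha)\asymp L$. The PDF of $W$ is proportional to $e^{-n'H(w)}$, where
$$H=\alpha\log\frac\alpha p+(1-\alpha)\log\frac{1-\alpha}{1-p}.$$
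Let $w_\alpha$ correspond to $p=\alpha$. Since $\d p/\d w=V^{2/3}$, differentiation in $w$ gives
$$H'=(p-\alpha)V^{-1/3},\qquad H''(w_\alpha)=V(\alpha)^{1/3},\qquad H'''=(p-\alpha)\frac{2(1-V)}{9V}.$$
Put $\xi=\sqrt{n'}\,V(\alpha)^{1/6}(w-w_\alpha)$ and $\rho=n'H-\xi^2/2$, with $\rho=\infty$ outside the range of $W$. The sign of $H'''$ shows that $\rho\ge0$.

On the region $|p-\alpha|\le V(\alpha)/2$ we have $V(p)\asymp V(\alpha)$. This region contains $|\xi|\le c\sqrt L$, and Taylor's formula gives $\rho\le C\xi^4/L$ on it. Hence $0\le1-e^{-\rho}\le C\xi^4/L$ for all real $\xi$. Let $\bar Z$ be a standard Gaussian RV. The $\chi^2$-divergence of the law of $\xi$ with respect to that of $\bar Z$ is
$${\rm Var}\big(e^{-\rho(\bar Z)}\big)\big/\big(\E e^{-\rho(\bar Z)}\big)^2\le CL^{-2}.$$
It dominates both $\D$ and the squared total variation norm.

\textbf{(b)} Put $A=x+1$ and $B=n-x+1$. Under $G_x$, let $U_j,U_j'\in\R^2$, $j\ge0$, be independent, with PDFs proportional to $e^{-(A+j)|u|^2}$ and $e^{-(B+j)|u|^2}$ respectively. The terms of
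$$Y=\sum_{j\ge0}\big(|U_j'|^2-|U_j|^2\big)$$
have summable means and variances, so the series converges almost surely. Its characteristic function is
$$\prod_{j\ge0}\frac{(A+j)(B+j)}{(A+j+it)(B+j-it)}=\frac{\Gamma(A+it)\Gamma(B-it)}{\Gamma(A)\Gamma(B)},$$
which is that of $\log(p/(1-p))$ under (\ref{pdf}).

The likelihood ratios of $G_x$ to $G_0$ on the first $r$ pairs converge almost surely to $\binom nxe^{xY}$. This limit has mean one under $G_0$, so by Scheff\'e's lemma it equals $\d G_x/\d G_0$. Therefore the conditional law of the sequence given $Y$ does not depend on $x$. Draw $W$ from this conditional law at $Y=\log(p/(1-p))$. Then $W$ is a lift and $P_x=G_x$.
\end{proof}

\section*{Cumulant functions and rational functions}
Put $s=(x+1)/L-1$, $T=L\log(p/(1-p))$, $E=[-a,a]$ and $J=[-1,b]$. The posterior law of $T$ belongs to the exponential family
\begin{equation}
F_s=e^{sT-\Lambda(s)}F_0,\qquad \Lambda(s)=\log\frac{\Gamma(L+Ls)\Gamma(L/b-Ls)}{\Gamma(L)\Gamma(L/b)},\qquad s\in E.
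\end{equation}
For a lift, $T$ is a function of $W$, and Bayes' formula gives
\begin{equation}
P_x(\d w)=e^{sT(w)-\Lambda(s)}P(\d w) \label{family}
\end{equation}
with a law $P$ that does not depend on $x$.

Write $\equiv$ for equality up to an affine function of $s$, and put
$$\M\mu(s)=s^2\int\frac{\d\mu(u)}{1-us}.$$
Note that $-\log(1-ts)-ts=s^2\int_0^tu(1-us)^{-1}\d u$. The poles of $e^\Lambda$ are $\lambda=-1-j/L$ and $\lambda=1/b+j/L$, $j\ge0$. Let $N_*(u)$ count those for which $u$ lies between $0$ and $1/\lambda$. The Weierstrass product gives
\begin{equation}
\Lambda\equiv\M\mu_*,\qquad \d\mu_*=|u|N_*(u)\,\d u.
\end{equation}
The measure $\mu_*$ is supported on $J$. Its density is at most $L+1$, at least $L(1+u)$ on $(-1,0)$, and at least $L(1-u/b)$ on $(0,b)$. In particular, for $L\ge1$,
\begin{equation}
\mu_*(J)\asymp L,\qquad \Lambda''\le CL\ \text{ on }E,\qquad \frac{\d\mu_*}{\d u}\ge L\,{\rm dist}(u,\partial J)\ \text{ a.e. on }J. \label{density}
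\end{equation}

Now let $w$ be standard Gaussian in $\R^k$ and $S(w)={\rm const}+\sum_{j=1}^k(\frac12t_jw_j^2+\beta_jw_j)$. When all $1-t_js$ are positive,
\begin{equation}
\log\E e^{sS}\equiv\sum_{j=1}^k\Big(\frac{\beta_j^2s^2}{2(1-t_js)}-\frac12\log(1-t_js)\Big)\equiv\M\mu_{t,\beta}(s). \label{quad}
\end{equation}
Here
$$\mu_{t,\beta}=\frac12\sum_{j=1}^k\beta_j^2\,\delta_{t_j}+\frac12|u|N_t(u)\,\d u,$$
$\delta_t$ is the unit mass at $t$, and $N_t(u)$ counts the $j$ for which $u$ lies between $0$ and $t_j$.

For intervals $E'=[e_-,e_+]\subset E$ and $J'=[u_-,u_+]\subset J$, put $1/J'=\{1/u:u\in J'\}$, an arc of the extended real line. A real M\"obius map takes $E'$ and $1/J'$ to $[-\kappa',\kappa']$ and $\{|s|\ge1\}$. Let $q'=q(E',J')$ be the nome of $\kappa'$. It depends smoothly on the endpoints, and comparison of cross-ratios gives $q(E,J)=q$. The complement of $E'\cup1/J'$ is conformally an annulus with ratio of radii $q'^{-1/2}$. We use two classical facts.
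\begin{enumerate}
\item[(G)] (Green equilibrium measure; see \cite[Section II.5]{ST}.) Let $g$ be the Green function of $\overline{\mathbb C}\setminus(1/J')$. Let $\nu$ be the probability measure on $E'$ with PDF proportional to $|(s-e_-)(s-e_+)(1-u_-s)(1-u_+s)|^{-1/2}$. Then $\int g(s,y)\,\d\nu(y)=\frac12\log(1/q')$ for $s\in E'$.
\item[(Z)] (Zolotarev; see \cite[Section 3]{BT}.) There is a real rational function $\Z$ of degree $2k$, with all zeros in $E$ and all poles in $1/J$, such that $|\Z|\le4q^k$ on $E$ and $|\Z|\ge1$ on $1/J$.
\end{enumerate}
We also need the following standard consequence of the Bernstein--Walsh argument.

\begin{proposition}\label{bw}
Let $I$ be an interval with $|I|\asymp1$. Let $r$ be a rational function of degree $O(k)$ whose poles are at distance at least $c$ from $I$. Then, with new constants, $|r|\le C\max_I|r|$ at all complex points within $c/k^2$ of $I$, and $|r|\ge\frac12\max_I|r|$ on a subinterval of $I$ of length $c/k^2$.
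\end{proposition}
\begin{proof}
By the maximum principle, $\log(|r(z)|/\max_I|r|)$ is at most the sum of the Green functions of $\overline{\mathbb C}\setminus I$ over the poles of $r$. Near $I$ each of them is at most $C\,{\rm dist}(z,I)^{1/2}$. This proves the first claim. Cauchy's estimate then gives $|r'|\le Ck^2\max_I|r|$ on $I$, which proves the second.
\end{proof}

\section{Lower bound for all lifts}
\begin{theorem}\label{t2}
There is $C=C(a)$ such that the following holds whenever $k\ge1$ and $(2k)^C\le L\le(n+2)/2$. For every $k$-dimensional lift and all Gaussian laws $G_x$,
$$\textbf{(a)}\quad \frac1{|\X|}\sum_{x\in\X}\|P_x-G_x\|\ge(2k)^{-C}\,\frac{q^k}{L},$$
$$\textbf{(b)}\quad \frac1{|\X|}\sum_{x\in\X}\min\{\D(P_x\|G_x),\D(G_x\|P_x)\}\ge(2k)^{-C}\,\frac{q^{2k}}{L^2}.$$
\end{theorem}

\begin{proof}
\textbf{(a)} Denote the left side by $\theta/L$. We may assume $\theta\le1/C_k$, with as large an exponent as is needed below, since otherwise the claim holds.

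Put $h=\lceil c_0\sqrt L\rceil$ for a small constant $c_0$. Among the $h$ residue classes modulo $h$ in $\X$, choose one with the smallest total error. Its points correspond to equally spaced values $s_0<\dots<s_m$, where $m\asymp\sqrt L$. Index the laws by $j=0,\dots,m$ and put $\epsilon_j=\|P_j-G_j\|$. Then
\begin{equation}
m\sum_j\epsilon_j\le C\theta. \label{sum}
\end{equation}
By (\ref{family}) and (\ref{density}), $\D(P_j\|P_{j+1})\le Ch^2/L$. Pinsker's inequality lets us fix $c_0$ so that, for large $L$,
\begin{equation}
\|G_j-G_{j+1}\|\le10^{-4}. \label{near}
\end{equation}

\textit{Step 1. Second differences of the Gaussian log-densities.}
Let $G_j$ have PDF $\varphi_j$, mean $\mathbf m_j$ and covariance matrix $A_j^{-1}$. Put
$$Q_j=\log\varphi_j+\Lambda(s_j),\qquad R_j=Q_{j+1}-2Q_j+Q_{j-1},\qquad e_j=\epsilon_{j-1}+\epsilon_j+\epsilon_{j+1}.$$
Let $f_j$ be the density of the absolutely continuous part of $P_j$. By (\ref{family}), $\log f_j+\Lambda(s_j)$ is affine in $j$ wherever it is finite. So $-R_j$ is the second difference of $\log(f_i/\varphi_i)$ at $i=j$.

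For $|i-j|\le1$, Markov's inequality gives
$$G_i\big(|f_i/\varphi_i-1|>10^4e_j\big)\le10^{-4}.$$
Also $10^4e_j\le1/2$ by (\ref{sum}). Together with (\ref{near}), this shows that $|R_j|\le Ce_j$ with $G_j$-probability at least $1-10^{-3}$.

A polynomial $R$ of degree at most two in Gaussian RVs satisfies $\E R^4\le81(\E R^2)^2$ \cite[Theorem 5.10]{Ja}. By the Paley--Zygmund inequality, $R^2\ge\frac12\E R^2$ with probability at least $1/324>10^{-3}$. Hence
$$\|R_j\|_{L^2(G_j)}\le Ce_j.$$
In the variable $\xi_j=A_j^{1/2}(w-\mathbf m_j)$, write $R_j=r_0+r_1^{\rm T}\xi_j+\xi_j^{\rm T}H\xi_j-{\rm tr}\,H$ with $H$ symmetric. Its squared norm is $r_0^2+|r_1|^2+2\,{\rm tr}\,H^2$. Therefore
\begin{equation}
|R_j(w)|\le Ce_j(k+|\xi_j|^2)\ \text{ for all }w,\qquad \pm(A_{j+1}-2A_j+A_{j-1})\le Ce_jA_j. \label{second}
\end{equation}

\textit{Step 2. Approximation by a single quadratic form.}
A sequence with at most $m+1$ terms differs from the linear interpolant of its two end values by at most $m$ times the sum of its absolute second differences.

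Apply this to $a_j=v^{\rm T}A_jv$ for $v\in\R^k$, and put $a_*=\max_ja_j$. By (\ref{sum}) and (\ref{second}) the interpolation error is at most $C\theta a_*$. Thus $\max(a_0,a_m)\ge a_*/2$, and
$$a_j\ge\Big(\frac{\min(j,m-j)}{2m}-C\theta\Big)a_*.$$
Call $j$ \emph{inner} if $|s_j|\le a(1-\frac1{4k})$. For inner $j$ we obtain $a_j\ge ca_*/k$. Hence $A_i\le CkA_j$ for all inner $i,j$.

By (\ref{near}) and Chebyshev's inequality, consecutive inner means differ by at most $C_k$ in the norm defined by any inner $A_j$. Any two inner means therefore differ by at most $C_k\sqrt L$ in that norm. So (\ref{second}) gives
\begin{equation}
|R_i(w)|\le C_ke_i(L+|\xi_j|^2)\qquad\text{for all inner }i,j. \label{far}
\end{equation}

Let $E_1$ be the convex hull of the inner points $s_j$. For $s\in E_1$, let $\bar Q_s$ be the linear interpolant of $Q_j$ between the first and last inner points. Its quadratic part is negative definite, being a convex combination of two such. Put $\Phi(s)=\log\int e^{\bar Q_s}\d w$. By (\ref{sum}) and (\ref{far}),
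$$|\bar Q_{s_j}-Q_j|\le C_k\theta(L+|\xi_j|^2).$$
We have $e^{\Phi(s_j)-\Lambda(s_j)}=\int e^{\bar Q_{s_j}-Q_j}\d G_j$ and $\int e^{t|\xi_j|^2}\d G_j=(1-2t)^{-k/2}$ for $t<1/2$. As we may assume $C_k\theta\le1/4$, it follows that
\begin{equation}
|\Lambda(s_j)-\Phi(s_j)|\le C_k\theta L\qquad\text{for all inner }j. \label{close}
\end{equation}
Note that $0\in E_1$. An affine change of $w$ makes $e^{\bar Q_0}$ proportional to the standard Gaussian PDF and diagonalizes the quadratic part of $\partial_s\bar Q_s$. By (\ref{quad}), $\Phi\equiv\M\mu_{t,\beta}$ for some $t,\beta\in\R^k$ with $1-t_js>0$ on $E_1$. Thus
$$\Lambda-\Phi\equiv\M\sigma,\qquad \sigma=\mu_*-\mu_{t,\beta}.$$

\textit{Step 3. The measure $\sigma$ has few changes of sign.}
The points $0,t_1,\dots,t_k$ split the line into at most $k+2$ open intervals. On each, $N_t$ is constant and $N_*$ is monotone. So the part of it where $N_*>N_t/2$ is empty or is a bounded interval, with ends $u_l\le u_l'$, say. The atoms of $\sigma$ are negative and lie at the $t_j$. Therefore
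$$\Pi(u)=-\prod_l(u-u_l)(u-u_l')$$
has degree at most $2k+4$ and satisfies $\Pi\,\d\sigma=|\Pi|\,\d|\sigma|$.

Put $M=2k+7$ and take inner points $y_1<\dots<y_M$ among the $s_j$, to be chosen in Step 4. Define $r$, $\rho$ and the residues $d_i$ by
$$r(u)=\frac{\Pi(u)}{\prod_i(1-uy_i)},\qquad \rho(\lambda)=\lambda^{-3}r(1/\lambda)=\frac{\lambda^{M-3}\Pi(1/\lambda)}{\prod_i(\lambda-y_i)}=\sum_i\frac{d_i}{\lambda-y_i}.$$
Since $\rho=O(\lambda^{-3})$ at infinity, $\sum d_i=\sum d_iy_i=0$. It follows that $\sum_id_iy_i^2/(1-uy_i)=r(u)$. The denominator of $r$ is positive on the support of $\sigma$.

On $J_1=[-1+\frac1{4k},\,b-\frac1{4k}]$, the absolutely continuous part of $\sigma$ has density at least $\frac L{4k}-\frac k2\ge\frac L{8k}$, by (\ref{density}). Using Proposition \ref{bw} for the last inequality, we get
\begin{equation}
\sum_id_i(\Lambda-\Phi)(y_i)=\int r\,\d\sigma\ge\frac L{8k}\int_{J_1}|r|\,\d u\ge\frac L{C_k}\max_{J_1}|r|. \label{dual}
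\end{equation}

\textit{Step 4. Choice of the points $y_i$.}
Apply (G) to $E_1$ and $J_1$, and put $q_1=q(E_1,J_1)$. These intervals have lengths bounded below, and their ends are within $O(1/k)$ of those of $E$ and $J$. Hence $\log q_1=\log q+O(1/k)$.

Each cell of the grid has $\nu$-measure at most $CL^{-1/4}\le M^{-2}$. Let $y_1$ be the left end of $E_1$, and let $y_{l+1}$ be the first grid point with $\nu[y_l,y_{l+1}]\ge1/M$. This produces $M$ points, because $(M-1)(M^{-1}+M^{-2})<1$.

The function $g(y_i,y)$ decreases as $y\in E_1$ moves away from $y_i$. This is seen by mapping $\overline{\mathbb C}\setminus(1/J_1)$ to a disc so that $E_1$ lies on a diameter. Compare $g(y_i,y_l)$ with its $\nu$-average over the gap next to $y_l$ on the side of $y_i$. This gives
$$\sum_{l\ne i}g(y_i,y_l)\le M\int g(y_i,y)\,\d\nu(y)=\frac M2\log\frac1{q_1}\le k\log\frac1q+C.$$

On $1/J_1$ we have $|\rho|\le\max_{J_1}|r|$. By the maximum principle,
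$$|\rho(\lambda)|\le\max_{J_1}|r|\cdot\exp\sum_lg(\lambda,y_l).$$
Since $1/J_1\supset[-4,-4/3]$, we also have $|\lambda-y_i|e^{g(\lambda,y_i)}\le C$ near $y_i$. Letting $\lambda\to y_i$ yields
$$|d_i|\le Cq^{-k}\max_{J_1}|r|.$$
Substituting this and (\ref{close}) in (\ref{dual}), we obtain $C_kq^{-k}\theta L\ge L/C_k$. Hence $\theta\ge q^k/C_k$.

\textbf{(b)} Both divergences are at least $\frac12\|P_x-G_x\|^2$ by Pinsker's inequality. Apply the Cauchy--Schwarz inequality and (a), and enlarge $C$.
\end{proof}

\begin{remark}
The divergence $\D(G_x\|P_x)$ is the gap in the evidence lower bound of a variational autoencoder with latent variable $W$ and Gaussian encoder $G_x$. Part (b) bounds its average for every latent prior and every decoder under which $p$ is uniform.
\end{remark}

\begin{remark}
Suppose instead that the prior has a PDF between $1/B$ and $B$, which may be discontinuous and depend on $n$. Then $\Lambda$ changes by a bounded function, and $\|P_j-P_{j+1}\|$ grows by at most a bounded factor. The same proof gives (\ref{close}) with an extra bounded term. So for fixed $a,k,B$ and large $L$, the average error is still at least a constant multiple of $1/L$.
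\end{remark}

\section{Asymptotics of the optimal error}
\begin{theorem}\label{t3}
\textbf{(a)} There is $C=C(a)$ such that, whenever $k\ge1$ and $(2k)^C\le L\le(n+2)/2$, some $k$-dimensional lift and Gaussian laws $G_x$ satisfy $\|P_x-G_x\|\le(2k)^Cq^k/L$ for every $x\in\X$. Moreover,
$$(2k)^{-C}\,\frac{q^k}L\le\delta_k\le(2k)^C\,\frac{q^k}L.$$
\textbf{(b)} For fixed $a$ and $k$, as $L\to\infty$, the infimum of $|\X|^{-1}\sum_{x\in\X}\Delta(P_x)$ over all $k$-dimensional lifts has exact order $L^{-2}$.

\noindent\textbf{(c)} For fixed $a$ and $\varepsilon>0$, as $L\to\infty$, the least $k$ with $\delta_k\le L^{-1-\varepsilon}$ equals
$$\frac{\varepsilon\log L}{\log(1/q)}+O_{a,\varepsilon}(\log\log L).$$
\end{theorem}

\begin{proof}
\textbf{(a)} For bounded $k$, append independent Gaussian coordinates to the lift of Theorem \ref{t1}(a). It therefore suffices to construct, for $k\ge k_0(a)$, a lift of dimension $k+1$ with error at most $C_kq^k/L$. We use $k$ coordinates for a quadratic form whose cumulant function leaves an almost quadratic remainder in $\Lambda$. The last coordinate handles this remainder.

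\textit{Step 1. The quadratic form.}
We use Gauss quadrature with a varying weight, as in multipoint Pad\'e approximation \cite{GL}. A fixed point argument accounts for the logarithms in (\ref{quad}).

Let $z_1,\dots,z_{2k}$ be the zeros of the function $\Z$ in (Z). Put
$$\omega(u)=\prod_i(1-uz_i),\qquad \mathcal R=\{\Pi/\omega:\ \deg\Pi\le2k-1\}.$$
The polynomial $\omega$ is positive on $J$. By Proposition \ref{bw} and (\ref{density}), there is $\ell=cLk^{-4}$ such that $\int r\,\d\mu_*\ge\ell\max_Jr$ whenever $r\in\mathcal R$ is non-negative on $J$. For $t\in J^k$ define
$$\mathcal L_t(r)=\int r\,\d\mu_*-\frac\ell2r(0)-\frac12\sum_j\int_0^{t_j}r(u)u\,\d u.$$
For such $r\ne0$ we have $\mathcal L_t(r)\ge(\ell/2-k)\max_Jr>0$.

Hence the functional $\Pi\mapsto\mathcal L_t(\Pi/\omega)$ has a $k$-point Gauss rule, exact up to degree $2k-1$, with positive weights and nodes in $J$. The nodes are the eigenvalues of the form $\mathcal L_t(u\Pi^2/\omega)$ relative to the positive definite form $\mathcal L_t(\Pi^2/\omega)$, on polynomials of degree less than $k$. In increasing order they depend continuously on $t$. By Brouwer's theorem, for some $t\in J^k$ the nodes are $t_1,\dots,t_k$ themselves.

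For this $t$ there are real $\beta_j$ with $\mathcal L_t(r)=\frac12\sum\beta_j^2r(t_j)$ on $\mathcal R$. In other words,
$$\sigma=\mu_*-\tfrac\ell2\delta_0-\mu_{t,\beta}$$
annihilates $\mathcal R$. For complex $s$ near $E$, the function $u\mapsto(1-\Z(s)/\Z(1/u))/(1-us)$ lies in the complex span of $\mathcal R$. Therefore
\begin{equation}
\int\frac{\d\sigma(u)}{1-us}=\Z(s)\int\frac{\d\sigma(u)}{(1-us)\Z(1/u)}. \label{pade}
\end{equation}
At $s=0$ this gives $|\sigma(J)|\le4q^k\|\sigma\|$. Since $\sigma$ is $\mu_*$ minus a positive measure, for $k\ge k_0$ it follows that $\mu_{t,\beta}(J)\asymp L$ and $\|\sigma\|\le CL$.

Let $S$ be the quadratic form with coefficients $t,\beta$, and put $\Phi(s)=\log\E e^{sS}$. Choose the constant term of $S$ so that $\Phi'(0)=\Lambda'(0)$. Then
\begin{equation}
\Lambda=\Phi+\ell\psi,\qquad \psi(s)=s^2/2+\M\sigma(s)/\ell. \label{split}
\end{equation}
By (\ref{pade}), (Z) and Proposition \ref{bw}, $|\psi(s)-s^2/2|\le C_kq^k$ within distance $2d$ of $E$, where $d=c/k^2\le1$.

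On the real line, multiply $\psi-s^2/2$ by a smooth cutoff on the scale $d$. This gives a smooth function $\tilde\psi$ on $\R$ which equals $\psi$ near $E$. Put $v=\tilde\psi''$. By Cauchy's estimates there is $\eta=C_kq^k$ such that
\begin{equation}
|v-1|,\ |v'|,\ |v''|\le\eta\ \text{ on }\R,\qquad |\psi'''|,\ |\psi''''|\le\eta\ \text{ within $d$ of }E. \label{eta}
\end{equation}
We choose $k_0$ so that $\eta\le10^{-2}$ and $2\ell\le L$.

\textit{Step 2. The last coordinate.}
We apply Anscombe's idea to the saddlepoint density \cite{Da} of $\ell\tilde\psi$. For $s\in E$ put
$$B(s,y)=\psi(s)-\tilde\psi(y)-(s-y)\tilde\psi'(y),\qquad M_s(\d y)=\sqrt{\frac{\ell v(y)}{2\pi}}\,e^{-\ell B(s,y)}\,\d y.$$
These finite measures satisfy
\begin{equation}
M_s=e^{s\ell\tilde\psi'(y)-\ell\psi(s)}M_0. \label{tilt}
\end{equation}
Use the coordinate $z=\int_0^yv^{2/3}$, which does not depend on $s$. Let $z(s)$ be its value at $y=s$. Then
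$$B_z=(y-s)v^{1/3},\qquad B_{zz}\big|_{y=s}=v(s)^{-1/3},\qquad B_{zzz}=-(y-s)v^{-2/3}(v^{-1/3})'',$$
where primes denote derivatives in $y$. Put
$$\xi=\sqrt\ell\,v(s)^{-1/6}(z-z(s)),\qquad \gamma=\frac{v'(s)}{v(s)^{3/2}\sqrt\ell}=O\Big(\frac\eta{\sqrt\ell}\Big).$$
By (\ref{eta}), $\ell B=\xi^2/2+O(\eta\xi^4/\ell)$ and $\ell B\ge\xi^2/4$ for all real $\xi$. The density of $M_s$ in the variable $\xi$ is
$$\frac1{\sqrt{2\pi}}\Big(\frac{v(y)}{v(s)}\Big)^{-1/6}e^{-\ell B}
=\frac1{\sqrt{2\pi}}\exp\Big(-\frac{(\xi+\gamma/6)^2}2+O\Big(\frac{\eta(1+\xi^4)}\ell\Big)\Big).$$
Let $G_s^0$ be the Gaussian law of $z$ under which $\bar Z=\xi+\gamma/6$ is standard. In the variable $\xi$, the densities of $M_s$ and $G_s^0$ are both at most $Ce^{-\xi^2/4}$. The inequality $|e^A-e^{A'}|\le|A-A'|\max(e^A,e^{A'})$ now gives
\begin{equation}
\|M_s-G_s^0\|\le C\eta/\ell. \label{one}
\end{equation}

Next put $U=\sqrt{\ell/v(s)}\,(\tilde\psi'(y)-\psi'(s))$. It vanishes at $\xi=0$, and $\d U/\d\xi=(v(y)/v(s))^{1/3}\in[\frac12,2]$. By Taylor's formula,
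$$U=\xi+\frac\gamma6\xi^2+O\Big(\frac{\eta|\xi|^3}\ell\Big)=\bar Z+\frac\gamma6(\bar Z^2-1)+O\Big(\frac{\eta(1+|\bar Z|^3)}\ell\Big).$$
For complex $\tau$ with $|{\rm Re}\,\tau|\le1$,
$$\big|e^{\tau U}-e^{\tau\bar Z}\big(1+\tau(U-\bar Z)\big)\big|\le C|\tau|^2(U-\bar Z)^2e^{2|\bar Z|}.$$
Taking expectations under $G_s^0$, we obtain
\begin{equation}
\E e^{\tau U}=e^{\tau^2/2}\Big(1+\frac{\gamma\tau^3}6\Big)+O\Big(\frac{\eta(1+|\tau|^2)}\ell\Big). \label{mgf}
\end{equation}

\textit{Step 3. The law of the sum.}
On $\R^{k+1}$, with coordinates $(w,z)$, put $\tilde T=S(w)+\ell\tilde\psi'(y)$. The standard Gaussian law of $w$ multiplied by $e^{sS-\Phi(s)}$ is again a Gaussian law. Let $G_s$ be its product with $G_s^0$, and let $\tilde F_s$ be the law of $\tilde T$ under $G_s$. We claim that
\begin{equation}
\|\tilde F_s-F_s\|\le C_kq^k/L\qquad\text{for all }s\in E. \label{sumlaw}
\end{equation}

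Centre both laws at $\Lambda'(s)$ and scale them by $\sqrt L$. Let $f$ be the difference of the resulting PDFs, and put $\hat f(\zeta)=\int e^{\zeta u}f(u)\,\d u$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{equation}
\|f\|_1^2\le\int e^{2|u|}f(u)^2\,\d u\le\frac1{2\pi}\int_{{\rm Re}\,\zeta=\pm1}|\hat f(\zeta)|^2\,|\d\zeta|. \label{planch}
\end{equation}
For a function $H$ write $e_H(\zeta)=\exp\big(H(s+\zeta/\sqrt L)-H(s)-\zeta H'(s)/\sqrt L\big)$. Then
$$\hat f(\zeta)=e_\Phi(\zeta)\,\E e^{\tau U}-e_\Lambda(\zeta),\qquad \tau=\zeta\sqrt{\ell v(s)/L}.$$
If $H\equiv\M\mu$, then
$$H(s+h)-H(s)-hH'(s)=\int\frac{h^2\,\d\mu(u)}{(1-us)^2(1-us-uh)}.$$
Apply this with $h=\pm L^{-1/2}$, and then at the point $s\pm L^{-1/2}$ with imaginary $h$. Both $\mu_{t,\beta}$ and $\mu_*$ are positive measures on $J$ of mass $\asymp L$, and $\mu_*$ has density at least $L/2$ on $(-\frac12,0)$. So on the lines ${\rm Re}\,\zeta=\pm1$,
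\begin{equation}
|e_\Phi(\zeta)|\le Ce^{-c\min(|\zeta|^2,\,L)},\qquad |e_\Lambda(\zeta)|\le Ce^{-c\min(|\zeta|^2,\,\sqrt L|\zeta|)}. \label{decay}
\end{equation}

Suppose first that $|\zeta|\le d\sqrt L$. By (\ref{split}) and (\ref{eta}), $e_\Lambda=e_\Phi\exp(\tau^2/2+\varrho)$, where
$$\varrho=\gamma\tau^3/6+O(\eta|\tau|^4/\ell),\qquad |\varrho|\le\min\big(C\eta|\tau|^3/\sqrt\ell,\ |\tau|^2/4\big).$$
We have $|e^{\tau^2/2}|\le Ce^{-|\tau|^2/2}$ and $|e^\varrho-1-\varrho|\le|\varrho|^2e^{|\varrho|}$. Thus $\exp(\tau^2/2+\varrho)$ has the same expansion as in (\ref{mgf}). It follows that
$$|\hat f(\zeta)|\le C(\eta/\ell)(1+|\zeta|^2)e^{-c|\zeta|^2},$$
and this range contributes at most $C(\eta/\ell)^2$ to (\ref{planch}).

Now suppose that $|\zeta|>d\sqrt L$. The PDF of $U$ is at most $Ce^{-cu^2}$, so Plancherel's theorem gives $\int|\E e^{\tau U}|^2|\d\zeta|\le C\sqrt{L/\ell}\le C_k$. By (\ref{decay}), this range contributes at most $C_ke^{-cd^2L}$. That is less than $(q^k/L)^2$ when $L\ge(2k)^C$ with $C$ large enough. Since $\eta/\ell\le C_kq^k/L$, claim (\ref{sumlaw}) follows.

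\textit{Step 4. The lift.}
Let $\tilde M_0$ be the product of the standard Gaussian law of $w$ with $M_0$, and put $\tilde M_s=e^{s\tilde T-\Lambda(s)}\tilde M_0$. By (\ref{split}), (\ref{tilt}) and (\ref{one}),
$$\|\tilde M_s-G_s\|\le C\eta/\ell.$$
The image of $\tilde M_0$ under $\tilde T$ has a positive density on $\R$. So the conditional law $\mathcal K(u,\cdot)$ of $(w,z)$ given $\tilde T=u$ under $\tilde M_0$ is defined for almost every $u$. It is the same under every $\tilde M_s$.

Given $p$, draw $W$ from $\mathcal K(T,\cdot)$, independently of the trials. Then $\tilde T(W)=T$ almost surely, so $W$ is a lift. The kernel $\mathcal K$ sends $F_s$ to $P_x$, and it sends the image of $\tilde M_s$ under $\tilde T$ back to $\tilde M_s$. Kernels do not increase total variation, so
$$\|P_x-G_s\|\le\|F_s-\tilde F_s\|+2\|\tilde M_s-G_s\|\le C_kq^k/L.$$
This is the upper bound. The lower bound on $\delta_k$ is Theorem \ref{t2}(a).

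\textbf{(b)} The lower bound is Theorem \ref{t2}(b). The upper bound is Theorem \ref{t1}(a), with independent Gaussian coordinates appended.

\textbf{(c)} For large $L$, part (a) applies to all $k\le(\log L)^2$. In this range it gives
$$\log(L\delta_k)=-k\log(1/q)+O(\log\log L),$$
and the claim follows.
\end{proof}

\begin{remark}
The exponent $q$ is proved sharp for total variation. For the entropy deficit with growing $k$, we have not shown that the factor $q^{2k}$ in Theorem \ref{t2}(b) is attained.
\end{remark}

\end{document}
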